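# APPROXIMATE MESSAGE PASSING AT THE OPTIMAL LINEAR RATE FOR STRONGLY LOG-CONCAVE PRIORS AND SMOOTH LOG-CONCAVE LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fixed points of Generalized Approximate Message Passing (GAMP) are stationary points of a large system limit of the Bethe Free Energy (LSL-BFE). Thomas, Zhao and Slock proposed AMBGAMP to compute them for arbitrary measurement matrices. Their main result states that its means converge once the variances are frozen and its least squares step is solved exactly. We disprove that statement with a Gaussian example, and prove a stronger one for a different single-loop algorithm. For every matrix, all strongly log-concave priors and all smooth log-concave likelihoods, the coupled means and variances converge to the unique GAMP fixed point, which is the global minimum of the LSL-BFE. An iteration uses the four matrix-vector products of GAMP and exact solutions of componentwise problems in one or two variables. Accuracy $\varepsilon$ takes $16\sqrt\kappa\ln(1/\varepsilon)$ iterations after a start-up phase of $\sqrt\kappa$ times a squared logarithm, where $\kappa\ge1$ bounds the squared norm of the normalized matrix. Among span methods, which include GAMP and AMBGAMP, this rate is optimal up to a constant.

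## 1. INTRODUCTION

Consider the estimation of a vector $\boldsymbol x$ with independent components from independent noisy observations of $\mathbf z=\mathbf A\boldsymbol x$, where $\mathbf A$ is $M\times N$. Sum-product GAMP [2] approximates the posterior marginals using four matrix-vector products per iteration. Its fixed points are stationary points of the LSL-BFE for any $\mathbf A$ [3], [4], but the iteration can diverge.

The closest earlier results for arbitrary matrices are the following.

1. Damped GAMP [5] with fixed variances converges globally in the Gaussian case, and locally for smooth strictly convex potentials.
2. ADMM-GAMP [6] reaches a local minimum of the LSL-BFE for smooth strictly convex potentials. It has two nested loops, a least squares problem in the inner one and sufficiently strong damping in the outer one.
3. AMBGAMP [1] merges the two loops. Its variance analysis is carried out for Gaussian models. Its mean analysis assumes frozen variances and an exact least squares step, and the coupling of the two subsystems is left open. Later work describes AMBGAMP as provably convergent [7].

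To our knowledge, none of these works bounds the number of iterations of the coupled non-Gaussian system. For Maximum A Posteriori (MAP) estimation, by contrast, $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations are known to suffice [8]. We obtain the same rate for the sum-product fixed point.

### 1.1. Contributions of this paper

- We propose IMBGAMP, a single-loop algorithm with explicit parameters and no matrix inversion. Its componentwise subproblems are assumed to be solved exactly.
- For strongly log-concave priors and smooth log-concave likelihoods, we prove that it converges to the global LSL-BFE minimum for every matrix. After a start-up phase, the error bound contracts by $e^{-1/(16\sqrt\kappa)}$ per iteration (Theorem 1).
- We show, by adapting Nesterov's classical example, that no span method improves this exponent by more than a constant (Proposition 2).
- We show that AMBGAMP with the exact least squares step can diverge in a Gaussian model (Theorem 2). The main result of [1] therefore cannot be strengthened for the iteration analyzed there.

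## 2. SYSTEM MODEL

The posterior is proportional to $\prod_i e^{-f_{x_i}(x_i)}\prod_k e^{-f_{z_k}(z_k)}$ with $\mathbf z=\mathbf A\boldsymbol x$. We discard zero rows of $\mathbf A$. As in [1], a dot denotes an element-wise operation and $\mathbf S=\mathbf A.\mathbf A$. A function $e^{-V}$ is *$\gamma$-strongly log-concave* if $V(x)-\gamma x^2/2$ is convex, the value $+\infty$ being allowed. We assume:

**(A1)** Each prior $p_{x_i}=e^{-f_{x_i}}$ is a 1-strongly log-concave density. The interior of its support is denoted $I_i$.

**(A2)** Each $f_{z_k}:\mathbb R\to\mathbb R$ is convex, with a 1-Lipschitz derivative.

We fix a number $\kappa\ge\max\{1,\|\mathbf A\|_2^2\}$.

The constants 1 are a normalization. Moduli $\mu_i$ in (A1) and $L_k$ in (A2) reduce to 1 in the variables $\sqrt{\mu_i}x_i$ and $\sqrt{L_k}z_k$, and $A_{ki}$ then becomes $A_{ki}\sqrt{L_k/\mu_i}$. Priors may be nonsmooth, such as truncated Gaussian and elastic net priors. Likelihoods may be Gaussian, logistic, probit or Huber.

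For a scalar density $q$ with mean $m$ and standard deviation $\sigma=e^{l}$, write $\xi(q)=(m,l)$. Let $Q(\xi)=(m^2+e^{2l})/2$. Its Bregman divergence is

$$B(\xi',\xi)=\tfrac12\big[(m'-m)^2+\sigma'^2-\sigma^2-2\sigma^2(l'-l)\big]\ \ge\ \tfrac12\big[(m'-m)^2+(\sigma'-\sigma)^2\big].\tag{1}$$

For product densities, $\xi=(m,l)\in\mathbb R^{2N}$, and $Q$ and $B$ are summed over the components.

We call $q$ the *$(h,\gamma)$-tilt* of a function $\pi$, with mean $m$, if

$$q(x)\propto\pi(x)\,e^{h(x-m)-\gamma(x-m)^2/2}\quad\text{and}\quad\mathbb E_qx=m .$$

Suppose $\pi e^{-\gamma x^2/2}$ is strongly log-concave. By the standard mean parameterization of exponential families, each $m$ in the interior of its support then determines exactly one such $h$, which depends continuously on $\gamma$.

Let $D(q\|\pi)=\mathbb E_q\ln(q/\pi)$. For a tilt $q$ and any density $q'$ of finite variance, with $\xi=\xi(q)$ and $\xi'=\xi(q')$, substitution gives

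$$\begin{aligned}D(q'\|\pi)-D(q\|\pi)&=D(q'\|q)+h(m'-m)-\tfrac\gamma2\big[(m'-m)^2+\sigma'^2-\sigma^2\big]\\&=h(m'-m)-\gamma\sigma^2(l'-l)+\big[D(q'\|q)-\gamma B(\xi',\xi)\big].\end{aligned}\tag{2}$$

## 3. PROPOSED IMBGAMP

IMB stands for Inertial Minimization of the LSL-BFE. We first minimize the LSL-BFE [1, (4)–(5)] over the output beliefs. For a product density $q$ of $\boldsymbol x$ with finite variances, this leaves

$$J(q)=D(q\|p_{\boldsymbol x})+G(\xi(q)),\qquad G(m,l)=\sum_k\varphi_k\big((\mathbf Am)_k,(\mathbf S\sigma^2)_k\big),\tag{3}$$

where

$$\varphi_k(\zeta,\tau)=\min_{q_z:\ \mathbb Ez=\zeta}\ D(q_z\|e^{-f_{z_k}})+\frac{\operatorname{var}(z|q_z)}{2\tau}+\frac12\ln(2\pi\tau).\tag{4}$$

The objective in (4) also equals $\mathbb E_{q_z}f_{z_k}+D(q_z\|\mathcal N(\zeta,\tau))$.

### 3.1. Update of $q_{\mathbf z}$, $\mathbf s$ and $\boldsymbol\tau_s$

Given any $\xi\in\mathbb R^{2N}$, put $\boldsymbol\tau_p=\mathbf S\sigma^2$. By (2), the minimizer in (4) is the $(-s_k,1/\tau_{p_k})$-tilt of $e^{-f_{z_k}}$ with mean $(\mathbf Am)_k$. In GAMP notation, $s_k$ solves the monotone scalar equation

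$$\mathbb E(z_k|p_k,\tau_{p_k})=(\mathbf Am)_k,\qquad p_k=(\mathbf Am)_k-\tau_{p_k}s_k .\tag{5}$$

With $\boldsymbol\tau_z$ the variances of these tilts, define

$$\boldsymbol\tau_s=(\mathbf 1-\boldsymbol\tau_z./\boldsymbol\tau_p)./\boldsymbol\tau_p,\qquad h(\xi)=\mathbf A^T\mathbf s,\qquad\gamma(\xi)=\mathbf S^T\boldsymbol\tau_s .\tag{6}$$

A product density $q$, with $\xi=\xi(q)$, is a *GAMP fixed point* if each $q_i$ is the $(h_i(\xi),\gamma_i(\xi))$-tilt of $p_{x_i}$. These are the usual fixed point equations, with $\boldsymbol\tau_r=\mathbf 1./\gamma$ and $\mathbf r=m+\boldsymbol\tau_r.h$.

### 3.2. Update of $q_{\boldsymbol x}$

For $(m,l)\in I_i\times\mathbb R$, define

$$\Phi_i(m,l)=\min\Big\{D(q\|p_{x_i})+\tfrac14\big(e^{2l}-\operatorname{var}(x|q)\big)\ :\ \mathbb E_qx=m,\ \operatorname{var}(x|q)\le e^{2l}\Big\}.\tag{7}$$

Lemma 3 shows that the minimizer is a tilt of the prior, so (7) involves only scalar integrals of the kind used by GAMP. Let $\Phi=\sum_i\Phi_i$, with domain $\Omega=\prod_i(I_i\times\mathbb R)$, and let $q[\xi]$ be the product of the minimizers.

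At iteration $t$ we use the norm and the constraint set

$$\|(a,b)\|_t^2=\|a\|^2+2\sum_i(\sigma_i^t)^2b_i^2,$$

$$C_t=\{(m,l)\in\Omega:\ \|l-l^t\|_\infty\le\eta,\ \ \sigma_{\min}\le e^{l_i}\le1\ \ \forall i\}.$$

From an extrapolated point $\bar\xi$, the update is

$$\xi^{t+1}=\arg\min_{\xi\in C_t}\ \Phi(\xi)-h(\bar\xi)^Tm+(\gamma(\bar\xi).\bar\sigma^2)^Tl+\kappa\|\xi-\bar\xi\|_t^2 .\tag{8}$$

This separates into $N$ strictly convex problems in two variables, none of which involves $\mathbf A$. We assume throughout that (5) and (8) are solved exactly.

### 3.3. Parameters and main result

Let $\xi^0=\xi(p_{\boldsymbol x})$ and $P=\max_i\sup p_{x_i}$. Set

$$\Delta=1+\tfrac12\|\mathbf A^T\nabla f_{\mathbf z}(\mathbf Am^0)\|^2+\tfrac12\|\mathbf A\|_F^2,$$

$$\eta=\frac1{8\sqrt\kappa},\qquad\sigma_{\min}=\frac1{32\kappa\Delta P},\qquad R=1+\ln(32\kappa\Delta P).$$

**Algorithm 1** IMBGAMP

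Initialize $\xi^{-1}=\xi^0$. For $t=0,1,\dots$:

1. Extrapolate: $\bar\xi=\xi^t+(1-4\eta)(\xi^t-\xi^{t-1})$.
2. Output nodes: form $\mathbf A\bar m$ and $\mathbf S\bar\sigma^2$, and obtain $\mathbf s,\boldsymbol\tau_s$ from (5), (6).
3. Input nodes: form $\mathbf A^T\mathbf s$ and $\mathbf S^T\boldsymbol\tau_s$, and obtain $\xi^{t+1}$ from (8).

The belief at iteration $t$ is $q^t=q[\xi^t]$.

**Theorem 1.** *Assume (A1) and (A2). Then GAMP has exactly one fixed point $q^*$, and it is the global minimizer of $J$. The iterates of Algorithm 1 are well defined, and $\varepsilon_t=J(q^t)-J(q^*)$ satisfies*

$$\varepsilon_t\le\tfrac98\Delta\exp\Big(-\frac{t}{8R\sqrt\kappa}\Big)\qquad\text{for all }t\ge0,\tag{9}$$

$$\varepsilon_t\le\exp\Big(-\frac{t-t_0}{16\sqrt\kappa}\Big)\qquad\text{for all }t\ge t_0:=24R^2\sqrt\kappa .\tag{10}$$

*Moreover $D(q^t\|q^*)\le(1+\kappa)\varepsilon_t$, and the means and standard deviations satisfy*

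$$\|m^t-m^*\|^2+\|\sigma(q^t)-\sigma^*\|^2\le2\varepsilon_t .$$

The proof occupies Sections 4–6.

## 4. CONVEXITY AND SMOOTHNESS OF THE LSL-BFE

The first lemma follows the transport proof of Talagrand's inequality [9], [10] and keeps its remainder term, as in [11]. The Stein kernel bound in the proof is known (see, e.g., [12]). The gain in the variance direction is akin to the improved Poincaré inequality of [13].

**Lemma 1.** *Let $q$ be a $\gamma$-strongly log-concave density on $\mathbb R$, with $\gamma>0$. Its variance is at most $1/\gamma$. Every log-concave density $q'$ with the same support satisfies*

$$D(q'\|q)\ge\gamma B(\xi(q'),\xi(q)).$$

*Proof.* Write $q=e^{-V}$ on the open interval $I$, and let $X\sim q$. Let $T:I\to I$ be the increasing $C^1$ map with $T(X)\sim q'$. Then

$$D(q'\|q)=\mathbb E[V(T)-V(X)-\ln T'],$$

and $V(T)-V(X)\ge V'(X)(T-X)+\frac\gamma2(T-X)^2$.

Integrate $qV'(T-x)$ by parts on compact intervals that exhaust $I$. The boundary term $q(T-x)$ vanishes at a finite end, since $q$ is bounded and $T-x\to0$. At an infinite end it vanishes along a sequence, since it is integrable. With the convex function $\psi(u)=u-1-\ln u\ge0$, we obtain

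$$D(q'\|q)\ge\mathbb E\,\psi(T')+\tfrac\gamma2\mathbb E(T-X)^2 .\tag{11}$$

Let $w(x)=\int_x^\infty(u-m)q(u)\,du\ge0$. By Tonelli's theorem, $\int w=\sigma^2$ and $\int wT'=\operatorname{cov}(X,T)=:c\sigma^2$. Cauchy–Schwarz gives $0<c\le\sigma'/\sigma$.

The derivative of $q-\gamma w$ is $-q\,[V'-\gamma(x-m)]$, and the bracket is nondecreasing. So $q-\gamma w$ is unimodal. Its lower limits at both ends of $I$ are nonnegative, hence $q\ge\gamma w$. Integrating gives $\gamma\sigma^2\le1$. Jensen's inequality gives

$$\mathbb E\,\psi(T')\ge\gamma\int w\,\psi(T')\ge\gamma\sigma^2\psi(c).$$

Also $\mathbb E(T-X)^2=(m'-m)^2+\sigma'^2+\sigma^2-2c\sigma^2$. The right side of (11) is therefore at least

$$\tfrac\gamma2\big[(m'-m)^2+\sigma'^2-\sigma^2-2\sigma^2\ln c\big],$$

and $\ln c\le l'-l$. ∎

### 4.1. The output term

**Lemma 2.** *For all $\xi,\xi'\in\mathbb R^{2N}$ we have $0\le\gamma_i(\xi)\le\kappa$ and*

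$$0\le G(\xi')-G(\xi)+h(\xi)^T(m'-m)-(\gamma(\xi).\sigma^2)^T(l'-l)\le\kappa B(\xi',\xi).\tag{12}$$

*In particular, $G$ is convex, differentiable, and nondecreasing in each $l_i$.*

*Proof.* Fix $k$ and drop this index. Let $q_z,q_z'$ be the minimizers in (4) at $(\zeta,\tau)$ and $(\zeta',\tau')$, with variances $b\tau$ and $b'\tau'$. Put $\delta=\zeta'-\zeta$ and let $Z\sim q_z$. Integration by parts gives

$$\mathbb Ef'(Z)=-s,\qquad\operatorname{cov}(f'(Z),Z)=1-b=\tau\tau_s .\tag{13}$$

By (A2), this covariance lies in $[0,b\tau]$. Hence $b\le1$ and $0\le\tau_s\le1$. The column sums of $\mathbf S$ are at most $\kappa$, so $0\le\gamma_i\le\kappa$.

*Lower bound.* The density $q_z$ is $1/\tau$-strongly log-concave. By (2) and Lemma 1,

$$\begin{aligned}\varphi(\zeta',\tau')-\varphi(\zeta,\tau)&\ge-s\delta-\frac b2\ln\frac{b'\tau'}{b\tau}+\frac{b'-b}2+\frac12\ln\frac{\tau'}\tau\\&=-s\delta+\frac{\tau\tau_s}2\ln\frac{\tau'}\tau+\frac b2\,\psi(b'/b).\end{aligned}$$

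Jensen's inequality gives $\frac12\ln(\tau'/\tau)\ge\sum_iS_{ki}\sigma_i^2(l_i'-l_i)/\tau$. Summing over $k$ proves the lower bound.

*Upper bound.* Let $\vartheta=\sqrt{\tau'/\tau}-1$, and use the law of $\zeta'+(1+\vartheta)(Z-\zeta)$ as a trial density at $(\zeta',\tau')$. Its divergence from $\mathcal N(\zeta',\tau')$ equals $D(q_z\|\mathcal N(\zeta,\tau))$. Therefore (A2) and (13) give

$$\begin{aligned}\varphi(\zeta',\tau')-\varphi(\zeta,\tau)&\le-s\delta+\tau\tau_s\vartheta+\tfrac12(\delta^2+\tau\vartheta^2)\\&=-s\delta+\tfrac12\delta^2+\tfrac12\tau_s(\tau'-\tau)+\tfrac12(1-\tau_s)\big(\sqrt{\tau'}-\sqrt\tau\big)^2 .\end{aligned}$$

By the triangle inequality, $(\sqrt{\tau'}-\sqrt\tau)^2\le\sum_iS_{ki}(\sigma_i'-\sigma_i)^2$. After summing over $k$, the middle expression of (12) is at most

$$\frac\kappa2\|m'-m\|^2+\frac12\sum_i\Big\{\gamma_i\big[\sigma_i'^2-\sigma_i^2-2\sigma_i^2(l_i'-l_i)\big]+(\kappa-\gamma_i)(\sigma_i'-\sigma_i)^2\Big\}.$$

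By (1), this is at most $\kappa B(\xi',\xi)$. ∎

### 4.2. The input term

**Lemma 3.** *The minimizer in (7) is unique, and is a tilt of $p_{x_i}$ with $\gamma\ge-\frac12$. The function $\Phi-Q/2$ is convex on $\Omega$. For every $c\in\mathbb R^N$, the sublevel sets of $\Phi(\xi)+c^Tm$ are compact subsets of $\Omega$.*

*Proof.* We work with one component and drop $i$. For $\gamma\ge-\frac12$, the tilt $q$ of $p_x$ with mean $m$ has a variance $v$ that is continuous in $\gamma$ and at most $1/(1+\gamma)$. We can therefore choose $\gamma$ such that

$$\tilde\gamma:=\gamma+\tfrac12\ge0,\qquad v\le\sigma^2,\qquad\tilde\gamma(\sigma^2-v)=0 .\tag{14}$$

By (2), the cost in (7) of an admissible $q'$ with variance $v'$ exceeds that of $q$ by $D(q'\|q)+\tilde\gamma(v-v')/2\ge D(q'\|q)$. So $q$ is the unique minimizer.

Let $\pi=p_xe^{x^2/4}$. Then $(\Phi-Q/2)(\xi)=D(q\|\pi)$. The density $q$ is $\tilde\gamma$-strongly log-concave, and is an $(\tilde h,\tilde\gamma)$-tilt of $\pi$ for some $\tilde h$. Let $q'=q[\xi']$, with variance $v'\le\sigma'^2$. By (2), Lemma 1 and (14),

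$$D(q'\|\pi)-D(q\|\pi)\ge\tilde h(m'-m)-\tfrac12\tilde\gamma v\ln(v'/v)\ge\tilde h(m'-m)-\tilde\gamma\sigma^2(l'-l).$$

Thus $\Phi-Q/2$ has a supporting plane at every point. It is convex, and hence continuous on $\Omega$.

Lemma 1 and (1) give $2D(q\|p_x)\ge(m-m^0)^2+(\sqrt v-\sigma^0)^2$. So on a sublevel set, $m$, $v$, $D(q\|p_x)$ and $\sigma$ are bounded.

Also $D(q\|p_x)\ge-\ln P-H(q)$, where $H$ is the differential entropy. The Gaussian and exponential maximum entropy bounds give $H(q)\le l+\frac12\ln(2\pi e)$, and $H(q)\le1+\ln|m-x_0|$ for any finite endpoint $x_0$ of $I$. So $l$ is bounded below and $m$ stays away from the endpoints. ∎

Lemma 3 shows that (8) has exactly one solution. Put $F=\Phi+G$. Then $F-Q/2$ is convex. By (7) and the monotonicity of $G$,

$$J(q[\xi])\le F(\xi),\qquad F(\xi(q))\le J(q)\ \text{ whenever }J(q)<\infty.\tag{15}$$

## 5. THE GAMP FIXED POINT

**Proposition 1.** *$J$ has a unique minimizer $q^*$, and it is the only GAMP fixed point. Let $\xi^*=\xi(q^*)$. Every product $q$ of log-concave densities with supports $I_i$ satisfies*

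$$J(q)-J(q^*)\ge\max\Big\{B(\xi(q),\xi^*),\ \frac{D(q\|q^*)}{1+\kappa}\Big\}.\tag{16}$$

*Proof.* By Jensen's inequality, $G(\xi)\ge f_{\mathbf z}(\mathbf Am)$, which is bounded below by an affine function of $m$. By Lemma 3, $F$ attains its minimum. By (15), so does $J$, with the same value.

Let $q^*$ be any minimizer of $J$, and take $h,\gamma$ at $\xi^*$. Fix $i$ and put

$$U(x)=-h_i(x-m_i^*)+\tfrac12\gamma_i(x-m_i^*)^2,\qquad\tilde q\propto p_{x_i}e^{-U}.$$

Replace $q_i^*$ by $(1-\epsilon)q_i^*+\epsilon\tilde q$. By Lemma 2, the derivative of $G$ at $\epsilon=0$ is $\mathbb E_{\tilde q}U-\mathbb E_{q_i^*}U$. By convexity of $D$, the right derivative of $J$ is at most

$$D(\tilde q\|p_{x_i})+\mathbb E_{\tilde q}U-D(q_i^*\|p_{x_i})-\mathbb E_{q_i^*}U=-D(q_i^*\|\tilde q).$$

Minimality forces $q_i^*=\tilde q$. So $q^*$ is a fixed point.

Now let $q^\circ$ be any fixed point. Add (2) to the lower bound in (12). The linear terms cancel, leaving

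$$J(q)-J(q^\circ)\ge\sum_i\big[D(q_i\|q_i^\circ)-\gamma_iB_i\big],\qquad B_i=B(\xi(q_i),\xi(q_i^\circ)).$$

Lemma 1 gives $D(q_i\|q_i^\circ)\ge(1+\gamma_i)B_i$. Each term is therefore at least $B_i$, and at least $D(q_i\|q_i^\circ)/(1+\kappa)$. Taking $q=q^*$ shows that $q^\circ=q^*$. This proves uniqueness and (16). ∎

In the Gaussian case, $m^*$ is the LMMSE estimate and the variances solve [1, (32)]. The large system analysis of [1, Sec. 6] thus also describes the limit of Algorithm 1.

Next we check that the bounds in $C_t$ do not exclude the solution.

**Lemma 4.** *We have $J(p_{\boldsymbol x})-J(q^*)\le\Delta$ and $P\ge\frac14$. All $\sigma_i^0$ and $\sigma_i^*$ lie in $[\sigma_{\min},1]$.*

*Proof.* The bounds $\sigma_i^0,\sigma_i^*\le1$ follow from Lemma 1. Gaussian trial densities in (4) give

$$J(p_{\boldsymbol x})\le f_{\mathbf z}(\mathbf Am^0)+\tfrac12\|\mathbf A\|_F^2 .$$

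Lemma 1 and convexity of $f_{\mathbf z}$ give

$$J(q^*)\ge\tfrac12\|m^*-m^0\|^2+f_{\mathbf z}(\mathbf Am^*)\ge f_{\mathbf z}(\mathbf Am^0)-\tfrac12\|\mathbf A^T\nabla f_{\mathbf z}(\mathbf Am^0)\|^2 .$$

This proves the first claim. By (16), $D(p_{x_i}\|q_i^*)\le2\kappa\Delta$.

A density bounded by $P$ has $\mathbb E|x-c|\ge1/(4P)$ for every $c$. Hence $1\ge\sigma_i^0\ge1/(4P)\ge\sigma_{\min}$.

A log-concave variable with mean $m$ and variance $\sigma^2$ satisfies $\Pr(|X-m|>u\sigma)\le e^{1-u}$ for $u>1$ [14]. So $g(x)=|x-m_i^*|/(2\sigma_i^*)$ has $\mathbb E_{q_i^*}e^g\le2\sqrt e\le e^2$. The Donsker–Varadhan inequality now gives

$$\frac1{8P\sigma_i^*}\le\mathbb E_{p_{x_i}}g\le D(p_{x_i}\|q_i^*)+2\le4\kappa\Delta .\qquad∎$$

## 6. CONVERGENCE OF THE COUPLED MEAN AND VARIANCE SYSTEM

Lemmas 2 and 3 express smoothness and strong convexity relative to $Q$, in the sense of [15]. Relative smoothness does not permit acceleration in general [16], and recent accelerated rates depend on further properties of the kernel [17], [18].

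Here we use the fact that the Hessian of $Q$ changes little when $l$ moves little in the maximum norm. Such boxes were used for matrix scaling in [19], [20]. We combine this idea with Nesterov's extrapolation [8], and choose $\eta$ so that the friction $4\eta$ pays for the change of norm.

Write $\mathbf e^t=\xi^t-\xi^*$, $\mathbf d^t=\xi^t-\xi^{t-1}$ and $F_t=F(\xi^t)-F(\xi^*)$. By (15), $F(\xi^*)=\min F=J(q^*)$ and $\varepsilon_t\le F_t$.

For $u=(1-a)\xi^t+a\xi^*$ with $a\in[0,1]$, convexity of $F-Q/2$ gives

$$0\le F(u)-F(\xi^*)\le(1-a)F_t-\tfrac{1-a}2B(\xi^t,u)-\tfrac a2B(\xi^*,u).\tag{17}$$

Drop the last term, divide by $1-a$ and let $a\to1$. With (1), this yields

$$4F_t\ge\|m^t-m^*\|^2+\|\sigma^t-\sigma^*\|^2 .\tag{18}$$

**Lemma 5.** *For $K\ge1$, let $a=\eta/K$ and*

$$E_K^t=F_t+\kappa\|\mathbf d^t+a\,\mathbf e^{t-1}\|_{t-1}^2 .$$

*If $\|l^t-l^*\|_\infty\le K-1$, then*

$$E_K^{t+1}\le(1-a)E_K^t\qquad\text{and}\qquad\kappa a^2\|\mathbf e^t\|_t^2\le F_t/8 .\tag{19}$$

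*Proof.* Both $\bar l$ and $l^{t+1}$ lie within $\eta$ of $l^t$. The Hessian of $Q$ is $\operatorname{diag}(\mathbf 1,2\sigma^2)$, and $e^{2\eta}\le2$. Hence $B(\xi^{t+1},\bar\xi)\le\|\xi^{t+1}-\bar\xi\|_t^2$.

Let $\ell$ be the tangent plane of $G$ at $\bar\xi$. Apply in turn the upper bound in (12), the strong convexity of (8), and $\ell\le G$. For every $u\in C_t$,

$$\begin{aligned}F(\xi^{t+1})&\le(\Phi+\ell)(\xi^{t+1})+\kappa\|\xi^{t+1}-\bar\xi\|_t^2\\&\le F(u)+\kappa\|\bar\xi-u\|_t^2-\kappa\|\xi^{t+1}-u\|_t^2 .\end{aligned}\tag{20}$$

Choose $u=\xi^t-a\mathbf e^t$. It lies in $C_t$, by Lemma 4 and because $a(K-1)\le\eta$.

*The inertial term.* Put $\omega^t=\mathbf d^t+a\mathbf e^{t-1}=(1-a)\mathbf d^t+a\mathbf e^t$ and $\lambda=(1-4\eta)/(1-a)\in[1-4\eta,1]$. Then

$$\xi^{t+1}-u=\omega^{t+1},\qquad\bar\xi-u=\lambda\omega^t+(1-\lambda)a\mathbf e^t .$$

We have $\|\cdot\|_t^2\le e^{2\eta}\|\cdot\|_{t-1}^2$, and

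$$(1-a)^2e^{-2\eta}\ge(1-\eta)^2(1-2\eta)\ge1-4\eta\ge\tfrac12 .\tag{21}$$

Thus $\lambda e^{2\eta}\le1-a$. Convexity of the squared norm and $\kappa\eta^2=1/64$ give

$$\kappa\|\bar\xi-u\|_t^2\le(1-a)\kappa\|\omega^t\|_{t-1}^2+\frac a{16K}\|\mathbf e^t\|_t^2 .\tag{22}$$

*The gain from convexity.* The means contribute $\frac12(1-a)^2\|m^t-m^*\|^2$ to $B(\xi^*,u)$. For the $i$th log-deviation, put $x=2(1-a)(l_i^t-l_i^*)$. Since $e^{-x}-1+x\ge x^2/(2+|x|)\ge x^2/(2K)$, its contribution is at least

$$\tfrac12e^{-2\eta}(\sigma_i^t)^2(e^{-x}-1+x)\ge\frac{e^{-2\eta}(1-a)^2}{K}(\sigma_i^t)^2(l_i^t-l_i^*)^2 .$$

By (21), $B(\xi^*,u)\ge\|\mathbf e^t\|_t^2/(4K)$. So (17) gives

$$F(u)-F(\xi^*)\le(1-a)F_t-\frac a{8K}\|\mathbf e^t\|_t^2 .\tag{23}$$

Substituting (22) and (23) in (20) proves the first claim.

For the second, $|1-e^{-x}|\ge|x|/(1+|x|)$ gives $\sigma_i^t|l_i^t-l_i^*|\le K|\sigma_i^t-\sigma_i^*|$. By (18), $\|\mathbf e^t\|_t^2\le8K^2F_t$. Finally, $\kappa a^2=1/(64K^2)$. ∎

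The algorithm does not depend on $K$, so we may apply Lemma 5 with two values of $K$ along the same trajectory.

*Proof of Theorem 1.* By Lemma 4 and the definition of $C_t$, the value $K=R$ is admissible at every $t$. Since $\mathbf d^0=0$ and $F_0\le\Delta$, (19) gives $E_R^0\le\frac98\Delta$. Hence

$$F_t\le E_R^t\le\tfrac98\Delta\,e^{-\eta t/R},$$

which proves (9).

Let $t_1=\lceil8R\sqrt\kappa\ln(18\Delta/\sigma_{\min}^2)\rceil$. We have $e^{R-1}=1/\sigma_{\min}\ge8\Delta$. So $R>2$ and $18\Delta/\sigma_{\min}^2\le e^{3R-2}$, which gives $t_1+1\le t_0$.

For $t\ge t_1$ we have $F_t\le E_R^t\le\sigma_{\min}^2/16$. By (18), $|\sigma_i^t-\sigma_i^*|\le\sigma_i^*/2$, so $\|l^t-l^*\|_\infty\le\ln2$. Thus $K=2$ is admissible for all $t\ge t_1$. Using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ and (19),

$$E_2^{t_1+1}\le2E_R^{t_1+1}+2\kappa(\eta/2)^2\|\mathbf e^{t_1}\|_{t_1}^2\le\tfrac94E_R^{t_1}\le1 .$$

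Lemma 5 now gives $F_t\le(1-\eta/2)^{t-t_1-1}$ for $t>t_1$, which proves (10). The remaining claims follow from Proposition 1 and (1). ∎

Priors that are only log-concave, such as the Laplace prior, can be handled by the usual regularization argument, at a slower rate.

**Corollary 1.** *Assume (A2) and log-concave priors. Let $V>0$ and $0<\varepsilon\le1$. Run Algorithm 1 with priors proportional to $p_{x_i}e^{-\varepsilon x^2/(2V)}$, normalized as in Section 2, so that $\kappa=\max\{1,\|\mathbf A\|_2^2V/\varepsilon\}$. Let $R$ be the constant of this regularized model. If $t\ge8\sqrt\kappa\,(3R^2+2\ln(2/\varepsilon))$, the original LSL-BFE satisfies $J(q^t)\le J(q)+\varepsilon$ for every product density $q$ with $\mathbb E_q\|\boldsymbol x\|^2\le V$.*

*Proof.* Up to a constant, the regularized criterion is $J(q)+\frac{\varepsilon}{2V}\mathbb E_q\|\boldsymbol x\|^2$. By (10), $q^t$ minimizes it to within $\varepsilon/2$. The added term is nonnegative at $q^t$ and at most $\varepsilon/2$ at $q$. ∎

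## 7. OPTIMALITY OF THE RATE

Consider zero mean Gaussian priors and Gaussian noise, with observation $\boldsymbol y$. A *span method* builds its estimate from $\boldsymbol y$ using sums, products with $\mathbf A$ or $\mathbf A^T$, and products with diagonal matrices. The diagonal matrices may depend on all the data in any way, so variance updates and line searches are free. When their means start at zero, GAMP, damped GAMP, line search AMBGAMP and IMBGAMP are span methods.

The following is Nesterov's chain example [8], written as a linear model.

**Proposition 2.** *For every $\kappa\ge1$ and $n\ge0$, there is a model with standard Gaussian prior and noise, $N=n+2$ and $\|\mathbf A\|_2^2\le\kappa$, on which every span method using at most $n$ products with $\mathbf A$ returns an estimate with*

$$\|\widehat{\boldsymbol x}-m^*\|^2\ge e^{-4(n+2)/\sqrt\kappa}.$$

*Proof.* Let $\theta=e^{-2\operatorname{arsinh}(1/\sqrt\kappa)}\ge e^{-2/\sqrt\kappa}$, so that $\theta+1/\theta-2=4/\kappa$. Take $\boldsymbol y=\frac{\sqrt\kappa}2(1,0,\dots,0)^T$ and

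$$\mathbf A\boldsymbol x=\tfrac{\sqrt\kappa}2\big(x_1,\ x_2-x_1,\ \dots,\ x_N-x_{N-1},\ \sqrt{1-\theta}\,x_N\big)^T .$$

Gershgorin's theorem gives $\|\mathbf A\|_2^2\le\kappa$. Substitution shows that $m_i^*=\theta^i$ solves $(\mathbf I+\mathbf A^T\mathbf A)m^*=\mathbf A^T\boldsymbol y$.

Among the allowed operations, only a product with $\mathbf A$ can increase the largest index of a nonzero entry, and then only by one. Hence $\widehat x_N=0$, and the squared error is at least $\theta^{2N}$. ∎

These models have $R=O(\ln(\kappa N))$. Consequently $t_0\le n/2$ once $n\ge C\sqrt\kappa\ln^2(2\kappa)$, for an absolute constant $C$. In that range, Theorem 1 bounds the squared error by $2e^{-n/(32\sqrt\kappa)}$, and the two exponents agree up to a constant.

## 8. DIVERGENCE OF THE AMBGAMP MEAN SUBSYSTEM

The contraction argument in [1, (57)–(62)] bounds a product of two matrices using the eigenvalues of the second factor. That factor is not normal, so the step is not valid. The conclusion fails as well.

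**Theorem 2.** *Consider AMBGAMP [1, Algorithm 2] with its prescribed initialization and with exact minimization over $\boldsymbol u$, as in [1, Sec. 7]. For every $c\ge48$ there is a Gaussian model in which the variances are constant over the iterations, and the mean recursion has spectral radius larger than $\sqrt{16+c}/8\ge1$. For all $\boldsymbol y$ outside a proper subspace, $(\widehat{\boldsymbol x}^t,\widehat{\mathbf z}^t)$ diverges exponentially.*

*Proof.* Take an even $n\ge(c+1)^2/4$ and a sign vector $\boldsymbol\epsilon\in\{\pm1\}^n$ with zero sum. Let $\mathbf A$ consist of four $n\times n$ blocks

$$\mathbf A_{jk}=\frac{\alpha_{jk}}n\mathbf 1\mathbf 1^T+\sqrt{\frac{1-\alpha_{jk}^2/n}{n}}\;\boldsymbol\epsilon\boldsymbol\epsilon^T,\qquad(\alpha_{jk})=\frac12\begin{bmatrix}c+1&c-1\\c-1&c+1\end{bmatrix}.$$

Every row and column of every block has unit norm. Let the prior and noise variances both be $3$ on the first $n$ components and $1/3$ on the others.

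From $\boldsymbol\tau_r=\mathbf 1$, the updates give block values $(\frac34,\frac14)$ for $\boldsymbol\tau_x$, and then $\boldsymbol\tau_p=\mathbf 1$. They next give block values $(\frac14,\frac34)$ for $\boldsymbol\tau_s$, and then $\boldsymbol\tau_r=\mathbf 1$ again. So the variances stay constant.

Let $\boldsymbol\Gamma=\operatorname{diag}(\frac34\mathbf I,\frac14\mathbf I)$, $\mathbf W=\mathbf I-\boldsymbol\Gamma$ and $\mathbf H=\mathbf I+\mathbf A^T\mathbf A$. The mean updates are

$$\widehat{\boldsymbol x}=\boldsymbol\Gamma(\boldsymbol u+\mathbf A^T\mathbf s),\qquad\widehat{\mathbf z}=\boldsymbol\Gamma(\mathbf A\boldsymbol u-\mathbf s)+\mathbf W\boldsymbol y,$$

$$\mathbf s^+=\mathbf s+\widehat{\mathbf z}-\mathbf A\boldsymbol u,\qquad\boldsymbol u^+=\mathbf H^{-1}(\widehat{\boldsymbol x}+\mathbf A^T\widehat{\mathbf z}).$$

Thus $\boldsymbol\theta=(\boldsymbol u,\mathbf s)$ starts at zero and obeys $\boldsymbol\theta^+=\mathbf T\boldsymbol\theta+\mathbf C\boldsymbol y$, where

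$$\mathbf T=\begin{bmatrix}\mathbf H^{-1}(\boldsymbol\Gamma+\mathbf A^T\boldsymbol\Gamma\mathbf A)&\mathbf H^{-1}(\boldsymbol\Gamma\mathbf A^T-\mathbf A^T\boldsymbol\Gamma)\\-\mathbf W\mathbf A&\mathbf W\end{bmatrix},\qquad\mathbf C=\begin{bmatrix}\mathbf H^{-1}\mathbf A^T\mathbf W\\\mathbf W\end{bmatrix}.$$

The span of $(\mathbf 1,\mathbf 1)$ and $(\mathbf 1,-\mathbf 1)$ is invariant under $\mathbf A=\mathbf A^T$ and $\boldsymbol\Gamma$. In this basis they act as $\operatorname{diag}(c,1)$ and $\frac14\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. The corresponding restriction of $\mathbf T$ is

$$\mathbf T_0=\frac14\begin{bmatrix}2&\frac{1+c}{1+c^2}&0&\frac{1-c}{1+c^2}\\[2pt]\frac{1+c}2&2&\frac{c-1}2&0\\[2pt]-2c&1&2&-1\\c&-2&-1&2\end{bmatrix},\qquad\operatorname{tr}\mathbf T_0^2=1+\frac c{16}+\frac{1+2c}{8(1+c^2)} .$$

One of its four eigenvalues $\lambda$ therefore has $|\lambda|^2>(16+c)/64\ge1$.

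Let $\mathbf v^H\mathbf T=\lambda\mathbf v^H$, with $\mathbf v=(\mathbf H\boldsymbol\chi,\boldsymbol\nu)\ne0$. Suppose that $\mathbf v^H\mathbf C=0$. Then $\boldsymbol\nu=-\mathbf A\boldsymbol\chi$ and $\boldsymbol\chi\ne0$. The first block of the eigenvector equation becomes

$$\boldsymbol\chi^H(\boldsymbol\Gamma+\mathbf A^T\mathbf A)=\lambda\boldsymbol\chi^H(\mathbf I+\mathbf A^T\mathbf A).$$

Multiplying by $\boldsymbol\chi$ gives $0<\lambda<1$, a contradiction. So $\mathbf v^H\mathbf C\ne0$, and

$$\mathbf v^H\boldsymbol\theta^t=\frac{\lambda^t-1}{\lambda-1}\,\mathbf v^H\mathbf C\boldsymbol y$$

grows exponentially for $\boldsymbol y$ outside a proper subspace. Finally, $\boldsymbol u^+$ and $\mathbf s^+=(\boldsymbol y-\widehat{\mathbf z})./\boldsymbol\sigma_v^2$ are fixed affine functions of $(\widehat{\boldsymbol x},\widehat{\mathbf z})$, which must therefore diverge too. ∎

## 9. CONCLUDING REMARKS

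For strongly log-concave priors and smooth log-concave likelihoods, the sum-product GAMP fixed point can be computed for every matrix at the same order of linear rate as the MAP estimate. Means and variances are updated together, and no linear system is solved. The price, compared with GAMP, is a known bound on $\|\mathbf A\|_2$ and implicit componentwise updates.

Several questions remain open. We do not know whether the factor $R^2$ in the start-up phase is needed. Our rates do not cover nonsmooth likelihoods or priors that are not log-concave. Theorem 2 concerns the version of AMBGAMP analyzed in [1], and does not decide the convergence of its line search version.
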